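\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,url}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\num}{\hat{n}}
\let\leqa\lesssim
\let\geqa\gtrsim

\begin{document}

\title{Corner Points of Bosonic Interference Channels\\ at High Power or High Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user bosonic interference channel with arbitrary quantum codewords, arbitrary measurements, and the same thermal background at both receivers. We determine the corner point at which an interfered user has its largest rate, when that user's power is high enough or the losses are large enough. If its receiver is lossy, no state of the interferer can help, and the corner is the bosonic counterpart of the classical one of Costa and Sato. If its receiver is lossless and its power is high, squeezing raises its largest rate and the other rate drops to zero. The main tool is a dimension-free stability inequality for the minimum output entropy of thermal channels.
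\end{abstract}

\section{Introduction}

How fast can one transmit without costing a neighbor any rate? For the classical Gaussian interference channel, the answer was stated by Costa~\cite{Costa85} and proved by Polyanskiy and Wu~\cite{PW16} and by Bustin \textit{et al.}~\cite{Bustin15}. Rioul~\cite{Rioul16} then derived all corner points from a calculus of ``almost'' properties, which needs only weak forms of the entropy power inequality (EPI) and of the concavity of the entropy power.

We ask the same question for light. The bosonic interference channel was introduced by Guha, Savov and Wilde~\cite{GSW11}. For coherent-state inputs they found capacity regions under strong or very strong interference, and achievable regions otherwise. We first show that Rioul's weak ingredients have quantum versions, which settle the corner point for coherent-state inputs.

General inputs raise a difficulty with no classical counterpart. A silent transmitter still sends vacuum noise, and by sending nonclassical light instead it can \emph{increase} its neighbor's rate~\cite{YenShapiro05,OMW22}. Thus data processing does not even give the height of the corner. We prove that, under an explicit condition on power and loss, such help is impossible, and that a user at capacity forces both transmitters to be almost coherent. The proof rests on a strengthening of the minimum output entropy theorem~\cite{GHG15} that appears to be new (Proposition~\ref{stab}).

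\section{Definitions and Notations}

Logarithms are natural. States have $n$ modes and finite mean photon number. We write $a=(a_1,\ldots,a_n)$ for the annihilation operators, $\num$ for the total photon number, $S$ for von Neumann entropy and $D$ for relative entropy. The thermal state $\tau_M$ has $M$ photons per mode and entropy $ng(M)$, where
\begin{equation}
g(M)=(M+1)\log(M+1)-M\log M .
\end{equation}
It maximizes entropy at this photon number (MaxEnt). Note that $g'(M)=\log(1+1/M)$, with $g'(0)=+\infty$. The \emph{thermal channel} $\Phi_{\eta,N}$ is a beam splitter of transmissivity $\eta$ with vacuum in its second port, followed by a random displacement of law $\mathcal{CN}(0,N\mathbf{I})$. DPI stands for the data processing inequality.

In each use of the channel, a passive linear network maps the input modes $A_1,A_2$ to the output modes
\begin{equation}\label{model}
B_j=\sqrt{\eta_{1j}}\,A_1+\sqrt{\eta_{2j}}\,A_2+\sqrt{1-\eta_{1j}-\eta_{2j}}\,F_j
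\end{equation}
for $j=1,2$. The mode $F_j$ is thermal and contributes $N\geq0$ photons to $B_j$, with the same $N$ for both receivers. Phases of the gains play no role below and are omitted. Passivity implies $\eta_{i1}+\eta_{i2}\leq1$. Receiver $j$ is \emph{lossy} if $\eta_{1j}+\eta_{2j}<1$. Otherwise it is \emph{lossless}, and then $N=0$.

The messages $W_1,W_2$ are independent and uniform, of rates $R_1,R_2$. They are encoded into arbitrary $n$-mode states $\sigma_{W_1}$ and $\rho_{W_2}$, and the joint input is $\sigma_{W_1}\otimes\rho_{W_2}$. Sender $i$ uses at most $nE_i$ photons on average, with $E_i>0$. Receiver $j$ may apply any measurement to its $n$ modes. The capacity region is the closure of the set of rate pairs attained with vanishing error probability. We set
\begin{equation}
P_{ij}=\eta_{ij}E_i,\qquad C_j=g(P_{jj}+N)-g(N).
\end{equation}
Thus $C_j$ is the capacity of link $j$ when the other sender emits vacuum~\cite{GHG15}.

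\begin{definition}[Almost inequalities~\cite{Rioul16}]
We write $\alpha_n\leqa\beta_n$ if $\alpha_n\leq\beta_n+o(n)$, and $\alpha_n\simeq\beta_n$ if this holds both ways.
\end{definition}

By Fano's inequality and Holevo's bound, reliable codes satisfy $nR_j\leqa I(W_j;B_j)$. An achievable pair $(C'_1,C_2)$ is a \emph{corner point} if no achievable pair has $R_2>C_2$ and
\begin{equation}\label{corner}
nR_2\geqa nC_2\implies nR_1\leqa nC'_1 .
\end{equation}
We treat this corner and assume throughout that $\eta_{12},\eta_{22}>0$. The other corner is obtained by exchanging the indices. Put
\begin{equation}\label{formula}
\begin{split}
C'_1=\min\bigl\{&C_1,\;\; g(P_{12}+P_{22}+N)-g(P_{22}+N),\\
&g(P_{11}\!+\!P_{21}\!+\!N)-g(P_*+N)\bigr\},
\end{split}
\end{equation}
where $P_*=\min\{P_{21},P_{22}\}$. The second term corresponds to Costa's corner. The third corresponds to Sato's corner~\cite{Sato78} if $P_{21}\leq P_{22}$, and to strong interference otherwise.

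\begin{theorem}\label{main}
Let $\lambda=g'(P_{22}+N)$. Suppose that there are real numbers $0<s\leq\min\{\frac13,1-\eta_{11}\}$ and $\lambda<c\leq g'(N)$ such that
\begin{equation}\label{cond}
\eta_{22}+\frac{\eta_{12}}{1-s}\Bigl(1+\frac{5\lambda}{s(c-\lambda)}\Bigr)
\leq\max\bigl\{e^{-c},\min\{N,1\}\bigr\}.
\end{equation}
Then $(C'_1,C_2)$ is a corner point of the capacity region.
\end{theorem}

\begin{remark}\label{regimes}
The hypothesis does not involve $E_1$ or $\eta_{21}$. It holds in two natural regimes.

\emph{High power.} Let receiver 2 be lossy. Since $\eta_{11}\leq1-\eta_{12}<1$, we can choose $s$ and then $c$ so small that $\eta_{22}+\eta_{12}/(1-s)<e^{-c}$. As $E_2\to\infty$ we have $\lambda\to0$, so~\eqref{cond} holds for all large $E_2$.

\emph{High loss.} For any given $P_{22}>0$ and $N$, the hypothesis holds once the transmissivities are small enough.

For instance, let $\eta_{11}\leq\frac23$ and $s=\frac13$. The choice $c=\frac12$ covers $P_{22}\geq100$, $N\leq1.5$, $\eta_{22}+2\eta_{12}\leq0.6$. The choice $c=2$ covers $P_{22}\geq1$, $N\leq0.1$, $\eta_{22}+14\eta_{12}\leq0.135$.
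\end{remark}

\section{Preliminaries}

The classical proofs~\cite{PW16,Rioul16} replace an almost Gaussian vector by a Gaussian one inside an entropy. We need to replace almost thermal and almost vacuum states in the same way. We use the following consequence of the continuity of entropy in the quantum Wasserstein distance of order one~\cite{DT23}. Suppose that two states of $n$ systems of dimension $d$ differ by $\sum_i\Delta_i$, where $\Delta_i$ is self-adjoint and its partial trace $\tr_i\Delta_i$ vanishes. Then their entropies differ by at most
\begin{equation}\label{w1}
2n(1+\log d)\sqrt{w},\qquad w=\tfrac1{2n}\textstyle\sum_i\|\Delta_i\|_1 .
\end{equation}

\begin{lemma}[Replacement]\label{replace}
Let $J$ be a classical random variable and $W$ a function of $J$. Given $J$, let $B$ be obtained from $\rho_J\otimes\omega_J$ by a product of $n$ channels, which may depend on $J$, the $i$th of which maps the two $i$th modes to one mode. Define $B'$ likewise from $\rho'_J\otimes\omega_J$. Assume that $B$ and $B'$ have $O(n)$ photons on average. If
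\begin{equation}
\E D(\rho_J\|\tau_M)\simeq0\quad\text{and}\quad\E D(\rho'_J\|\tau_M)\simeq0
\end{equation}
for some $M=M(n)>0$, then $S(B|W)\simeq S(B'|W)$.
\end{lemma}

\begin{IEEEproof}
Let $\rho^{(i)}$ be $\rho_J$ with its last $n-i$ modes replaced by thermal modes. Then $\tr_i(\rho^{(i)}-\rho^{(i-1)})=0$ and $\sum_iD(\rho^{(i)}\|\rho^{(i-1)})=D(\rho_J\|\tau_M)$, as in~\cite{DMTL21}. Do the same for $\rho'_J$. By the Pinsker and Cauchy--Schwarz inequalities,
\begin{equation*}
\rho_J-\rho'_J=\textstyle\sum_i\Delta_i,\quad\tr_i\Delta_i=0,\quad\E\sum_i\|\Delta_i\|_1\simeq0 .
\end{equation*}
These properties survive tensoring with $\omega_J$, applying product channels, and averaging over $J$ given $W$.

Now truncate each output mode to dimension $d$: apply the isometry $|k\rangle\mapsto|k\rangle|0\rangle$ for $k<d$ and $|k\rangle\mapsto|0\rangle|k\rangle$ for $k\geq d$, and discard the second factor. By~\eqref{w1} and Jensen's inequality, the truncated conditional entropies differ by $o(n)$ for fixed $d$.

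By the Araki--Lieb inequality and subadditivity, truncation changes an entropy by at most that of the discarded part. Compare this part with the product state whose weights are proportional to $e^{-k/\sqrt d}$ on $k\in\{0,d,d+1,\ldots\}$. If the output has $K$ photons on average, the discarded entropy is at most
\begin{equation*}
K/\sqrt d+n\log\bigl(1+\textstyle\sum_{k\geq d}e^{-k/\sqrt d}\bigr).
\end{equation*}
Divide by $n$, let $n\to\infty$, and then let $d\to\infty$.
\end{IEEEproof}

\begin{remark}\label{vac}
If $\rho_J$ has $o(n)$ photons on average, it may be replaced by the vacuum. Indeed, choose $M\to0$ such that this average is at most $nM$. Both mean divergences are then at most $ng(M)$.
\end{remark}

For a random vector $X\in\C^n$, let $S_N(X)$ be the entropy of $\tau_N$ displaced by $X$ and averaged over $X$. The corresponding Holevo information is $\chi_N(X)=S_N(X)-ng(N)$. The next lemma is the quantum version of the weak concavity used in~\cite{Rioul16}.

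\begin{lemma}\label{conc}
The function $G(t)=\chi_N(\sqrt tX)$ is nondecreasing. If $G(t_1)\leqa G(t_0)$ for some fixed $t_0<t_1$, then $G(t)\leqa G(t_1)$ for every fixed $t$.
\end{lemma}

\begin{IEEEproof}
Let $T_t$ be a system in the state $\tau_N$ displaced by $\sqrt tX$, and let $T'_h$ be another one, independent of $T_t$ given $X$. A beam splitter turns $T_tT'_h$ into $T_{t+h}$ and an independent copy of $\tau_N$. Hence
\begin{equation*}
G(t+h)-G(t)=I(X;T'_h|T_t)=S(T'_h|T_t)-ng(N).
\end{equation*}
By strong subadditivity this is nonnegative and nonincreasing in $t$. With $h=t_1-t_0$ we get $G(t_1+kh)\leq G(t_1)+k\bigl(G(t_1)-G(t_0)\bigr)$ for every integer $k\geq0$.
\end{IEEEproof}

\section{The Corner Point for Coherent States}

When the senders emit coherent states of amplitudes $X_1$ and $X_2$, receiver $j$ sees $\tau_N$ displaced by $\sqrt{\eta_{1j}}X_1+\sqrt{\eta_{2j}}X_2$. In this case the argument of~\cite{Rioul16} can be followed closely, and condition~\eqref{cond} is not needed.

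\begin{proposition}\label{coh}
The pair $(C'_1,C_2)$ is achievable with coherent states. Conversely, for independent amplitudes with $\E\|X_i\|^2\leq nE_i$,
\begin{equation}
I(X_2;B_2)\geqa nC_2\implies I(X_1;B_1)\leqa nC'_1 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
For achievability, draw random Gaussian codebooks as in~\cite{GSW11}. By the two-sender simultaneous decoder~\cite{Fawzi12}, receiver $j$ can decode both messages if
\begin{align*}
R_i&<g(P_{ij}+N)-g(N)\qquad(i=1,2),\\
R_1+R_2&<g(P_{1j}+P_{2j}+N)-g(N).
\end{align*}
(As usual, the Gaussian laws are approximated by finite constellations and the outputs are truncated.) By~\eqref{formula} and the concavity of $g$, the pair $(C'_1,C_2)$ is in the closure of this region for $j=2$, and also for $j=1$ if $P_{21}\geq P_{22}$. If $P_{21}<P_{22}$, receiver 1 treats interference as noise, which supports any rate below the third term of~\eqref{formula}.

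For the converse, put $X=\sqrt{\eta_{12}}X_1$ and $M=P_{22}+N$. We have
\begin{equation*}
nC_2\leqa I(X_2;B_2)\leq\chi_N(\sqrt{\eta_{22}}X_2).
\end{equation*}
So the average state $\omega$ obtained by displacing $\tau_N$ by $\sqrt{\eta_{22}}X_2$ is almost thermal:
\begin{equation}\label{AG}
S(\omega)\simeq ng(M),\quad D(\omega\|\tau_M)\simeq0,\quad\E\|X_2\|^2\simeq nE_2 .
\end{equation}
Replacing $\omega$ by $\tau_M$ gives
\begin{subequations}
\begin{align}
nC_2&\leqa S_N(X+\sqrt{\eta_{22}}X_2)-S_N(X)\\
&\simeq S_M(X)-S_N(X)&&\text{(Lemma~\ref{replace})}\\
&=nC_2+\chi_M(X)-\chi_N(X).
\end{align}
\end{subequations}
Thus $\chi_N(X)\leqa\chi_M(X)$. The quantum-limited amplifier of gain $\gamma=(M+1)/(N+1)>1$ maps $\tau_N$ to $\tau_M$, so $\chi_M(X)\leq\chi_N(X/\sqrt\gamma)$ by the DPI. Lemma~\ref{conc} therefore applies, and
\begin{subequations}
\begin{align}
I(X_1;B_1)&\leq\chi_N(\sqrt{\eta_{11}}X_1)&&\text{(DPI)}\label{first}\\
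&\leqa\chi_N(X)\leqa\chi_M(X)&&\text{(Lemma~\ref{conc})}\\
&\leq ng(P_{12}+M)-ng(M)&&\text{(MaxEnt).}
\end{align}
\end{subequations}
This is the second term of~\eqref{formula}. The first follows from~\eqref{first} and MaxEnt. For the third, write
\begin{equation*}
I(X_1;B_1)\leq ng(P_{11}+P_{21}+N)-S_N(\sqrt{\eta_{21}}X_2).
\end{equation*}
If $\eta_{21}\geq\eta_{22}$, the last entropy is at least $S(\omega)\simeq ng(M)$ by Lemma~\ref{conc}. If $\theta=\eta_{21}/\eta_{22}<1$, it is the entropy of $\Phi_{\theta,(1-\theta)N}(\omega)$. By~\eqref{AG} and the DPI, this state has divergence $o(n)$ from $\tau_{P_{21}+N}$ and has $n(P_{21}+N)-o(n)$ photons. Its entropy is therefore $\simeq ng(P_{21}+N)$.
\end{IEEEproof}

\section{Almost Coherent States}

Heterodyne detection of a state $\sigma$ yields a vector $U\in\C^n$ with density $\langle u|\sigma|u\rangle/\pi^n$. We use two quantities that vanish on coherent states, the centered photon number and the excess Wehrl entropy:
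\begin{equation}
V(\sigma)=\tr\sigma\num-\|\tr\sigma a\|^2,\quad\delta(\sigma)=h(U)-n\log\pi e.
\end{equation}
If independent states $\rho,\sigma$ are combined on a beam splitter with weights $\theta,1-\theta$, their heterodyne outcomes add with weights $\sqrt\theta,\sqrt{1-\theta}$. By Lieb's form of the classical EPI~\cite{Lieb78}, the output $\omega$ satisfies
\begin{equation}\label{epi}
\delta(\omega)\geq\theta\,\delta(\rho)+(1-\theta)\,\delta(\sigma).
\end{equation}

\begin{definition}[Tap]
To \emph{tap} a fraction $s$ of $\sigma$ is to split it off with a beam splitter and heterodyne it. We write $Y_s/\sqrt s$ for the outcome and $\sigma_s$ for the conditional state of the remaining light.
\end{definition}

Explicitly, with $K=(1-s)^{\num/2}e^{\bar Y_s\cdot a}$, one has
\begin{equation}\label{kraus}
\sigma_s=K\sigma K^\dagger/\ell,\qquad\ell=\tr K\sigma K^\dagger,
\end{equation}
and $\ell$ is the density of $Y_s$ with respect to $\mathcal{CN}(0,s\mathbf I)$. Successive taps compose into a single one.

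Beam splitters map coherent states to coherent states. We may therefore realize $Y_s$ as $sU$ plus an independent standard complex Brownian bridge, and heterodyning the remaining light gives $(U-Y_s)/\sqrt{1-s}$. The mean amplitude of $\sigma_s$ is then $\sqrt{1-s}\,v_s$, where
\begin{equation}\label{drift}
v_s=\E\{U-Y_s\,|\,Y_s\}/(1-s).
\end{equation}
This is the F\"ollmer drift of $U$. It is a martingale, and the divergence of $Y_s$ from $\mathcal{CN}(0,s\mathbf I)$ equals $\int_0^s\E\|v_r\|^2dr$~\cite{Lehec13,ELS20}. Define
\begin{equation}\label{edef}
e(s)=\tr\sigma\num-\E\|v_s\|^2=\E V(\sigma_s)/(1-s).
\end{equation}
This function is nonnegative and nonincreasing. In particular $v_s$ is bounded in $L^2$ and converges as $s\to1$. By the zero--one law for the bridge, its limit $v_1$ is a function of $U$. The first expression in~\eqref{edef} then also defines $e(1)$.

\begin{lemma}\label{slice}
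Given the outcome of a tap of fraction $s$, consider the state of a further fraction $r\leq1-s$ of the original light. Its mean $V$ is $re(s)$ and its mean $\delta$ is $\int_s^{s+r}e$. In particular $\delta(\sigma)=\int_0^1e\geq0$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from~\eqref{edef}, since $V$ is proportional to the fraction kept. As $\E\|Y_s\|^2/s=n+s\tr\sigma\num$, the divergence formula gives $h(Y_s/\sqrt s)=n\log\pi e+\int_0^se$. The outcomes of the two fractions are a rotation of $Y_{s+r}/\sqrt{s+r}$ and an independent standard Gaussian vector. The chain rule gives the second claim.
\end{IEEEproof}

The inequality $\delta\geq0$ is Lieb's theorem~\cite{Lieb78}. There is no bound on $V$ in terms of $\delta$: an even mixture of two distant coherent states has $\delta\leq\log2$ and arbitrarily large $V$. After some loss, however, every state splits into pieces that satisfy such a bound on average. The pieces are labeled by a posterior sample, a choice suggested by the risk bounds of Leung and Barron~\cite{LB06}.

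\begin{lemma}[Splitting]\label{split}
Let $0<s\leq\frac13$. After tapping a fraction $s$, draw $U'$ from the law of $U$ given $Y_s$, using fresh randomness. Then $\tilde\sigma=\E\{\sigma_s|U'\}$ satisfies
\begin{equation}
(1-s)\,e(s)\leq\E V(\tilde\sigma)\leq\frac5s\,\E\delta(\tilde\sigma).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first inequality holds because $V$ is concave. For the second, write $\langle A,A'\rangle=\mathrm{Re}\,\E\{\bar A\cdot A'\}$ for random vectors. Let $T=U-Y_s$, $v=v_s$ and $v'=\E\{v_1|T\}$. Since $(T,U)$ has the law of $(Y_{1-s},U)$, we have $\E\{Y_s|T\}=sv'$. Put
\begin{align*}
q&=\E\|v_1-v\|^2=e(s)-e(1),\\
q'&=\E\|v_1-v'\|^2=e(1-s)-e(1).
\end{align*}
Counting photons about the point $\sqrt{1-s}\,v_1(U')$ gives
\begin{equation}\label{Vup}
\E V(\tilde\sigma)\leq(1-s)\bigl(e(s)+q\bigr)=(1-s)\bigl(2q+e(1)\bigr).
\end{equation}
Since $T-Y_s-U'$ is a Markov chain, Lemma~\ref{slice} gives
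\begin{align}
\E\delta(\tilde\sigma)&=\textstyle\int_s^1e+I(Y_s;T|U')\notag\\
&\geq(1-2s)q'+(1-s)e(1)+I(Y_s;T|U').\label{dlow}
\end{align}

It remains to bound the mutual information. The vector $Z=(Y_s-sU')/\sqrt{s(1-s)}$ is standard Gaussian and independent of $U'$. We correlate it with $\xi=v'-v_1(U')$. By the orthogonality of conditional expectations,
\begin{equation*}
\kappa:=\langle v'-v,v'\rangle=\langle v_1-v,v'-v\rangle\geq q-\sqrt{qq'}.
\end{equation*}
By~\eqref{drift}, $\E\{Z|Y_s,U\}=\sqrt{(1-s)/s}\,(Y_s-sv)$. Also $\E\{v_1(U')|Y_s,U\}=v$. Hence
\begin{align*}
\langle Z,\xi\rangle&=\langle Z,v'\rangle=\sqrt{s(1-s)}\,\kappa,\\
\E\|\xi\|^2&=\E\|v'-v\|^2+q=q'+2\kappa .
\end{align*}
Take $\theta=\frac12\sqrt{s(1-s)}$ and use $h(A)\leq n\log\pi+\E\|A\|^2$:
\begin{align*}
I(Y_s;T|U')&\geq h(Z)-h(Z-\theta\xi)\\
&\geq2\theta\langle Z,\xi\rangle-\theta^2\E\|\xi\|^2\\
&=\tfrac14s(1-s)(2\kappa-q')\\
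&\geq s(1-s)\bigl(\tfrac25q-\tfrac78q'\bigr).
\end{align*}
The last step uses $2\sqrt{qq'}\leq\frac25q+\frac52q'$. For $s\leq\frac13$ we have $\frac78s(1-s)\leq1-2s$. So~\eqref{dlow} is at least $\frac s5(1-s)(2q+e(1))$, and~\eqref{Vup} concludes the proof.
\end{IEEEproof}

\section{Stability of the Minimum Output Entropy}

Giovannetti, Holevo and Garc\'ia-Patr\'on~\cite{GHG15} proved that $S(\Phi_{\eta,N}(\sigma))\geq ng(N)$. The quantum EPI~\cite{KS14,DT18} and the recent entropy photon-number inequality~\cite{EPnI26} bound the output entropy in terms of $S(\sigma)$. They cannot distinguish a coherent state from another pure state, as we must. We need a remainder that is linear in $\delta(\sigma)$, with a constant independent of $n$.

\begin{proposition}\label{stab}
Let $N\geq0$, let $c$ be a real number with $0\leq c\leq g'(N)$, and let $0<\eta\leq\max\{e^{-c},\min\{N,1\}\}$. Then every $n$-mode state of finite mean photon number satisfies
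\begin{equation}\label{stabeq}
S\bigl(\Phi_{\eta,N}(\sigma)\bigr)\geq ng(N)+c\,\eta\,\delta(\sigma).
\end{equation}
\end{proposition}

The case $c=0$ is the theorem of~\cite{GHG15} for these channels, which the proof does not use. As in~\cite{KS14}, we differentiate entropy along a Gaussian evolution. The new step is to tap the input continuously while the background is cooled.

\begin{IEEEproof}
\emph{Reductions.} Entropy is continuous on states of bounded mean photon number, and $\delta$ is lower semicontinuous by Fatou's lemma. We may thus assume that $N>0$, that $\sigma$ is supported on at most $k_0$ photons, and that $\sigma\geq\varepsilon|0\rangle\langle0|$ for some $\varepsilon>0$. If $\eta\leq N$, it suffices to treat $c=g'(N)$.

\emph{The evolution.} At time $t\geq0$, tap the fraction $s=1-e^{-t}$. Define $N_t$ by $g'(N_t)=c+(g'(N)-c)e^t$, and let
\begin{equation*}
f(t)=\E S\bigl(\Phi_{\eta,N_t}(\sigma_s)\bigr)-ng(N_t).
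\end{equation*}
Either $\eta e^c\leq1$, or $N_t=N\geq\eta$ and $e^c=1+1/N$. In both cases
\begin{equation}\label{room}
\eta e^c\leq N_t+1 .
\end{equation}
The function $f$ is continuous. It tends to $0$ as $t\to\infty$, because $\sigma_s$ tends to the vacuum in probability. We will show that its upper right derivative satisfies
\begin{equation}\label{dini}
f'_+(t)\leq-c\eta\,\E V(\sigma_s)=-c\eta\,e(s)\,\frac{ds}{dt}.
\end{equation}
Integrating and using Lemma~\ref{slice} then gives~\eqref{stabeq}.

Fix $t$ and condition on $\sigma_s$. From now on write $N=N_t$, $L=g'(N)$ and $\omega=\Phi_{\eta,N}(\sigma_s)$. Note that $L\geq c$ and $\dot N=-N(N+1)(L-c)$. If $\omega'$ is the corresponding state at time $t+h$, then
\begin{equation}\label{two}
S(\omega')-S(\omega)=-\tr(\omega'-\omega)\log\omega-D(\omega'\|\omega).
\end{equation}

\emph{Regularity.} By~\eqref{kraus}, $\sigma_s$ is supported on at most $k_0$ photons and $\sigma_s\geq(\varepsilon/\ell)|0\rangle\langle0|$, where $\ell\geq\varepsilon$ is a polynomial in $Y_s,\bar Y_s$. Thus $\omega\geq(\varepsilon/\ell)\tau_N$. By operator monotonicity of the logarithm,
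\begin{equation}\label{logb}
0\leq-\log\omega\leq\log(\ell/\varepsilon)+n\log(N+1)+L\num
\end{equation}
as quadratic forms. In the number basis, $\omega$ has finitely many nonzero diagonals. Its entries are smooth in $(\eta,N)$ and decay geometrically together with their derivatives, uniformly in $\sigma_s$. The mean of the first term of~\eqref{two} may therefore be differentiated in $h$ under the trace and under the expectation over $Y_s$.

Let $\omega=\sum_ip_i|i\rangle\langle i|$, where all $p_i>0$, and let $\tilde a=a-\tr\omega a$. Let $\mu$ be the measure that puts, for each pair $(i,j)$, the mass $p_j\sum_k|\langle i|\tilde a_k|j\rangle|^2$ at $x=p_i/p_j$. The function $(1+x)|\log x|$ is $\mu$-integrable. This follows from~\eqref{logb} and from $p|\log p|\leq\sqrt p$, since $\omega$, and hence $\sqrt\omega$, is dominated by a geometrically decaying function of $\num$.

The total mass of $\mu$ is $V(\omega)=\eta V(\sigma_s)+nN$. With $y=N+1-Nx$, the commutation relations give
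\begin{equation}\label{moments}
\int(x-1)\,d\mu=n,\qquad\int y\,d\mu=\eta V(\sigma_s).
\end{equation}

\emph{The first term of~\eqref{two}.} The conditional mean of $\omega'$ is $\Phi_{\eta e^{-h},N_{t+h}}(\sigma_s)$. Its derivative at $h=0$ is
\begin{equation*}
(N+1+\dot N)\,\mathcal L_-\omega+(N+\dot N)\,\mathcal L_+\omega,
\end{equation*}
where $\mathcal L_-\omega=\sum_k\bigl(a_k\omega a_k^\dagger-\frac12\{a_k^\dagger a_k,\omega\}\bigr)$ and $\mathcal L_+$ is obtained by exchanging $a_k$ and $a_k^\dagger$. In the eigenbasis of $\omega$,
\begin{align*}
-\tr(\mathcal L_-\omega)\log\omega&=-\textstyle\int\log x\,d\mu,\\
-\tr(\mathcal L_+\omega)\log\omega&=\textstyle\int x\log x\,d\mu .
\end{align*}
(Centering $a$ affects only the terms $i=j$, where $\log x=0$.) Subtract the derivative $nL\dot N$ of $ng(N_t)$ and use~\eqref{moments}. The resulting contribution to $f'_+(t)$ is the mean of
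\begin{equation}\label{term1}
\int\bigl[-y\log x+\dot N(x-1)(\log x-L)\bigr]d\mu .
\end{equation}

\emph{The second term of~\eqref{two}.} Let $\zeta$ be the outcome of the additional tap. Its density tends pointwise to the standard Gaussian one as $h\to0$. For fixed $\zeta$, \eqref{kraus} gives $\omega'=\omega+\sqrt h\,H+o(\sqrt h)$ in trace norm, where $H=\sum_k(\bar\zeta_kM_k+\zeta_kM_k^\dagger)$ and
\begin{align*}
M_k&=\Phi_{\eta,N}\bigl((a_k-\tr\sigma_sa_k)\sigma_s\bigr)\\
&=\bigl((N+1)\tilde a_k\omega-N\omega\tilde a_k\bigr)/\sqrt\eta .
\end{align*}
The last identity holds for $N=0$ because the second port is in the vacuum. Gaussian integration by parts in the random displacement adds the term $N[a_k,\omega]/\sqrt\eta$. Next,
\begin{equation*}
\liminf_{h\to0}\frac{D(\omega'\|\omega)}h\geq\frac12\sum_{i,j}|\langle i|H|j\rangle|^2\,\frac{\log p_i-\log p_j}{p_i-p_j},
\end{equation*}
with the ratio read as $1/p_i$ when $p_i=p_j$. To see this, keep the span of finitely many eigenvectors and map its complement to one extra level. Apply the DPI and the finite-dimensional Taylor expansion of $D$, then let the span grow.

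We have $\langle i|M_k|j\rangle=\langle i|\tilde a_k|j\rangle\,p_jy/\sqrt\eta$. By Fatou's lemma, the second term of~\eqref{two} contributes to $f'_+(t)$ at most the mean of
\begin{equation}\label{term2}
-\frac1\eta\int y^2\,\frac{\log x}{x-1}\,d\mu .
\end{equation}

\emph{A scalar inequality.} By~\eqref{moments}--\eqref{term2}, inequality~\eqref{dini} holds if, for all $x>0$,
\begin{equation}\label{scalar}
y(\log x-c)-\dot N(x-1)(\log x-L)+\frac{y^2\log x}{\eta(x-1)}\geq0 .
\end{equation}
Let $z=L-\log x$ and $\psi(z)=z/(1-e^{-z})$. The function $\psi$ is positive, increasing and convex. We have $y=(N+1)(1-e^{-z})$ and $N(x-1)=1-y$, and
\begin{equation*}
z=\frac{y\,\psi(z)}{N+1},\qquad1-\psi(z)=\frac{y\,(\psi'(z)-\psi(z))}{N+1}.
\end{equation*}
After substitution, the left side of~\eqref{scalar} is $y^2/(N+1)$ times
\begin{equation}\label{bracket}
(L-c)\bigl(\psi'(z)+N\psi(z)\bigr)-\psi(z)+\tfrac{N+1}\eta\psi(z-L).
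\end{equation}
By convexity, and because $e^{-z}\psi(z)=\psi(-z)$ is decreasing,
\begin{equation*}
\psi(z)-(L-c)\psi'(z)\leq\psi(z-L+c)\leq e^c\psi(z-L).
\end{equation*}
Together with~\eqref{room}, this shows that~\eqref{bracket} is nonnegative.
\end{IEEEproof}

\begin{remark}
For $\eta\leq N$ the constant $\eta g'(N)$ in~\eqref{stabeq} is the best possible. Indeed $\sigma=\tau_M$ has $\delta(\sigma)=n\log(1+M)$ and output entropy $ng(N+\eta M)$, and one may let $M\to0$.
\end{remark}

\section{The Corner Point for Arbitrary States}

The interferer's light affects both terms of $I(W_2;B_2)=S(B_2)-S(B_2|W_2)$. It raises the first by at most a multiple of $V$, by MaxEnt. It raises the second by at least a multiple of $\delta$, by Proposition~\ref{stab}. The Splitting Lemma lets us compare the two effects.

\begin{proposition}\label{rigid}
Under the hypothesis of Theorem~\ref{main} there is a constant $\beta>0$, independent of $n$ and $E_1$, such that every pair of codes satisfies
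\begin{equation}\label{rigideq}
I(W_2;B_2)\leq nC_2-\beta\,e(s)-c\,\eta_{22}\,\E\delta(\rho_{W_2}).
\end{equation}
Here $e$ is the function~\eqref{edef} of the average state $\sigma=\E\sigma_{W_1}$.
\end{proposition}

\begin{IEEEproof}
Let
\begin{equation*}
m=\Bigl\lfloor\frac{5\lambda}{s(c-\lambda)}\Bigr\rfloor+1,\quad\eta'=\frac{m\,\eta_{12}}{1-s},\quad\eta=\eta_{22}+\eta'.
\end{equation*}
By~\eqref{cond}, Proposition~\ref{stab} applies to $(\eta,N,c)$. The joint state of $W_2$ and $B_2$ is reproduced by the following circuit. Tap a fraction $s$ of $\sigma$ and cut the remaining light into $m$ equal slices. Combine the last slice with $\rho_{W_2}$ on a beam splitter with weights $\eta'/\eta$ and $\eta_{22}/\eta$. Then apply $\Phi_{\eta,N}$.

Draw $U'$ as in Lemma~\ref{split}, and let $\tilde e$ be the function~\eqref{edef} of $\tilde\sigma$, averaged over $U'$. It is nonincreasing, and by Lemmas~\ref{slice} and~\ref{split},
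\begin{equation}\label{etilde}
\textstyle\int_0^1\tilde e\geq\frac s5\,\tilde e(0),\qquad\tilde e(0)\geq(1-s)\,e(s).
\end{equation}
For $0\leq k<m$, let $J_k$ consist of $U'$ and the heterodyne outcomes of the first $k$ slices. By Lemma~\ref{slice}, the state of the last slice given $J_k$ has mean $V$ and mean $\delta$ equal to
\begin{equation*}
V_k=\tfrac1m\,\tilde e(k/m),\qquad\delta_k=\textstyle\int_{k/m}^{(k+1)/m}\tilde e .
\end{equation*}
By MaxEnt and the concavity of $g$,
\begin{equation*}
S(B_2|J_k)\leq ng(P_{22}+N)+\lambda\eta'V_k .
\end{equation*}
By Proposition~\ref{stab} and~\eqref{epi},
\begin{equation*}
S(B_2|W_2J_k)\geq ng(N)+c\eta'\delta_k+c\eta_{22}\E\delta(\rho_{W_2}).
\end{equation*}
Since $J_k$ is independent of $W_2$, we have $I(W_2;B_2)\leq I(W_2;B_2|J_k)$. Therefore
\begin{equation}\label{eachk}
I(W_2;B_2)\leq nC_2-\eta'(c\delta_k-\lambda V_k)-c\eta_{22}\E\delta(\rho_{W_2}).
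\end{equation}
Monotonicity of $\tilde e$ gives $V_k\leq\delta_{k-1}$ for $k\geq1$. Hence
\begin{align*}
\sum_{k=0}^{m-1}(c\delta_k-\lambda V_k)&\geq(c-\lambda)\int_0^1\tilde e-\frac\lambda m\,\tilde e(0)\\
&\geq\Bigl(\frac{s(c-\lambda)}5-\frac\lambda m\Bigr)\tilde e(0).
\end{align*}
The coefficient is positive by the choice of $m$. Average~\eqref{eachk} over $k$ and use~\eqref{etilde} once more.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The pair $(C'_1,C_2)$ is achievable by Proposition~\ref{coh}, and $R_2\leq C_2$ on the capacity region by Proposition~\ref{rigid}. Suppose that $nR_2\geqa nC_2$. Then~\eqref{rigideq} gives
\begin{equation}\label{AC}
e(s)\simeq0,\qquad\E\delta(\rho_{W_2})\simeq0 .
\end{equation}
Receiver 2 is lossy by~\eqref{cond}. Assume for now that receiver 1 is lossy too, and fix $s'>0$ such that $\eta_{1j}+\eta_{2j}/(1-s')\leq1$ for $j=1,2$.

We attach a classical amplitude to each sender. Tap a fraction $s$ of $\sigma_{W_1}$, and let $X_1$ be the drift $v_s$ of the average state $\sigma$, evaluated at the outcome. Tap a fraction $s'$ of $\rho_{W_2}$, and let $X_2$ be the drift $v_{s'}$ of $\rho_{W_2}$. The pairs $(W_1,X_1)$ and $(W_2,X_2)$ are independent, and $\E\|X_i\|^2\leq nE_i$ by~\eqref{edef}.

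The remaining light of sender 1 has on average $(1-s)e(s)$ photons about the point $\sqrt{1-s}\,X_1$. That of sender 2 has at most $\E\delta(\rho_{W_2})/s'$ photons about $\sqrt{1-s'}\,X_2$, by Lemma~\ref{slice} and monotonicity. Both numbers are $o(n)$ by~\eqref{AC}.

Consider receiver $j$. By the choice of $s'$, its channel factors through the tap on sender 2. By Lemma~\ref{replace} and Remark~\ref{vac}, we may replace that sender's remaining light by the coherent state of amplitude $\sqrt{1-s'}\,X_2$. This changes $S(B_j)$ and $S(B_j|W_j)$ by $o(n)$. The output is now $\Phi_{\eta_{1j},N}(\sigma_{W_1})$ displaced by $\sqrt{\eta_{2j}}X_2$. The hypothesis gives $\eta_{1j}\leq1-s$, so this channel factors through the tap on sender 1, and we replace that sender's light in the same way.

The resulting output $B'_j$ is $\tau_N$ displaced by $\sqrt{\eta_{1j}}X_1+\sqrt{\eta_{2j}}X_2$. For $j=1,2$,
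\begin{subequations}
\begin{align}
nR_j&\leqa I(W_j;B_j)&&\text{(Fano, Holevo)}\\
&\simeq I(W_j;B'_j)&&\text{(Lemma~\ref{replace})}\\
&\leq I(X_j;B'_j)&&\text{(DPI).}
\end{align}
\end{subequations}
Proposition~\ref{coh} now gives $nR_1\leqa nC'_1$, which is~\eqref{corner}.

Finally, suppose that receiver 1 is lossless, so that $N=0$. Discard a fraction $\varepsilon$ of $B_1$. By the Araki--Lieb inequality and MaxEnt, this changes $I(W_1;B_1)$ by at most $2ng(\varepsilon(P_{11}+P_{21}))$. Apply the above bound on $I(W_1;B_1)$ to the attenuated receiver and let $\varepsilon\to0$.
\end{IEEEproof}

\section{The Lossless Receiver}

By Remark~\ref{regimes}, any positive loss is enough at high power. Without loss the answer is different. The scheme below uses squeezed light in the manner of Yen and Shapiro~\cite{YenShapiro05} (see also~\cite{OMW22}).

\begin{proposition}\label{lossless}
Suppose that $\eta_{12}+\eta_{22}=1$ and
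\begin{equation}\label{thr}
\eta_{22}(E_2-E_1)\geq\sqrt{E_1(E_1+1)}.
\end{equation}
Then the largest achievable $R_2$ is $g(P_{12}+P_{22})>C_2$, and at that rate $R_1=0$.
\end{proposition}

\begin{IEEEproof}
Sender 1 emits squeezed vacuum with $E_1$ photons per mode. Sender 2 emits the same state, displaced using its remaining $E_2-E_1$ photons. Given the displacement, $B_2$ is a pure squeezed state. Its larger quadrature variance is $E_1+\frac12+\sqrt{E_1(E_1+1)}$, which is at most $P_{12}+P_{22}+\frac12$ by~\eqref{thr}. A suitable Gaussian law of displacements therefore makes the average output thermal, and achieves $g(P_{12}+P_{22})$.

Conversely, the linear quantum EPI~\cite{KS14,DT18} states that the output entropy of a beam splitter with independent inputs is at least the weighted mean of the input entropies. With $\sigma=\E\sigma_{W_1}$,
\begin{subequations}
\begin{align}
nR_2&\leqa S(B_2)-S(B_2|W_2)\\
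&\leq ng(P_{12}+P_{22})-\eta_{12}S(\sigma)&&\text{(EPI)}\\
&\leqa ng(P_{12}+P_{22})-\eta_{12}nR_1&&\text{(Holevo),}
\end{align}
\end{subequations}
which proves both claims.
\end{IEEEproof}

\begin{remark}
The rate of this scheme is continuous in the transmissivities. At fixed powers it still exceeds $C_2$ when the loss is small enough. Some condition linking power and loss is therefore necessary in Theorem~\ref{main}.
\end{remark}

\section{Conclusion}

For a bosonic interference channel with a common background, the corner point of an interfered user is now known whenever that user's power is high enough. It is given by~\eqref{formula} if its receiver is lossy, and it lies on the axis if its receiver is lossless. Formula~\eqref{formula} also holds at any received powers when the losses are large enough, and with no condition on power or loss for coherent-state inputs. In the lossy case the reason is that a user at capacity leaves room only for almost coherent light.

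We do not claim that~\eqref{cond} is sharp. For arbitrary inputs, the corner remains open when neither Theorem~\ref{main} nor Proposition~\ref{lossless} applies. This includes the corner of a user who suffers no interference.

\end{document}
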